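# A SHORT PROOF OF THE MORÉ–SORENSEN LIMIT POINT THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the trust region Newton method for a function that is twice continuously differentiable on a compact level set, with steps that attain a fixed fraction of the optimal model reduction and whose length is at most a fixed multiple of the radius. Moré and Sorensen proved that the method either stops at, or has as a limit point, a point with zero gradient and positive semidefinite Hessian. We give a short proof based on one identity for quadratic functions. It uses no Lagrange multipliers and no Cauchy point or eigenvalue estimates, and it obtains the first and second order conditions from a single passage to the limit. We also identify a subsequence all of whose limit points satisfy these conditions, and we recover the theorems of Moré and Sorensen on isolated and nonsingular limit points.

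**Key words.** trust region, Newton's method, second order necessary conditions, global convergence

## 1. Introduction.

At an iterate $x$, a trust region Newton method for minimizing $f:R^n\to R$ predicts the change in $f$ by the quadratic

$$\psi(w)=\nabla f(x)^Tw+\tfrac12 w^T\nabla^2f(x)w, \tag{1.1}$$

and looks for a step $s$ that makes $\psi$ small on a ball of radius $\Delta$. Moré and Sorensen [1983] require only that

$$\|s\|\le\beta_2\Delta,\qquad \psi(s)\le\beta_1\min\{\psi(w):\|w\|\le\Delta\}, \tag{1.2}$$

where $\beta_1$ and $\beta_2$ are positive constants and $\|\cdot\|$ is the Euclidean norm. Call $x$ a *second order point* if $\nabla f(x)=0$ and $\nabla^2f(x)$ is positive semidefinite. Their main convergence result, Theorem (4.7) of that paper, assumes (1.2) and that $f$ is twice continuously differentiable on a compact level set. It concludes that the method stops at a second order point or has one as a limit point. Our purpose is to give a simpler proof of this result.

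We know of three approaches in the literature. Moré and Sorensen characterize the global solution of the subproblem by a Lagrange multiplier, express the optimal value in terms of this multiplier, and show by contradiction that the multipliers are not bounded away from zero.

Shultz, Schnabel, and Byrd [1985] and Conn, Gould, and Toint [2000, Chapter 6] work instead with two lower bounds on the model reduction, one along the gradient and one along a direction of negative curvature. The same pair of bounds appears in the recent treatment of Rieussec and Bastin [2026]. It also appears in the concise analysis of Curtis, Lubberts, and Robinson [2018], which assumes a Lipschitz continuous Hessian and a different rule for the radius.

The third approach is the closest to ours. Fletcher [1987, Theorem 5.1.1] solves the subproblem exactly and distinguishes two cases. If the radii are bounded away from zero, he passes to the limit in the subproblem and obtains both necessary conditions at once. If they are not, he gives two further arguments by contradiction, one to exclude a descent direction and one to exclude negative curvature.

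We keep Fletcher's two cases and his passage to the limit, and show that the further arguments are unnecessary. The identity

$$t^2\psi(w)=\frac{1+t}{2}\,\psi(tw)+\frac{1-t}{2}\,\psi(-tw) \tag{1.3}$$

transfers (1.2) from a small ball to the unit ball, so the same limit settles both cases.

Identity (1.3) is a compact form of the familiar device of choosing the sign of a direction so that the linear term is nonpositive. Model reduction on a ball is also a known measure of second order optimality. Cartis, Gould, and Toint [2020] compare it with the square of the radius, and Gratton and Toint [2022] use it on the unit ball, although they still bound the reduction of a step by the two estimates mentioned above. We claim neither device as new. Our contribution is the observation that (1.3) can replace all other analysis of the subproblem.

Section 2 records the consequence of (1.3) that we need, and Section 3 proves the theorem. Section 4, on which that proof does not depend, gives further results on limit points. Only elementary calculus is assumed. Since (1.2) is a hypothesis of the theorem, we do not discuss the algorithm that Moré and Sorensen propose for computing the step.

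## 2. Rescaling the subproblem.

Let $\psi(w)=g^Tw+\frac12w^TBw$ with $B$ symmetric. If $\psi\ge0$ on a ball centered at the origin, then the origin is a local minimizer of $\psi$, so $g=0$ and $B$ is positive semidefinite. Thus $x$ is a second order point whenever the model (1.1) is nonnegative on such a ball. The following result lets us always work with the unit ball.

**LEMMA (2.1).** *If $s$ satisfies* (1.2) *and $t=\min\{1,\Delta\}$, then*

$$\frac{\psi(s)}{t^2}\le\beta_1\psi(w)\qquad\text{for all }\|w\|\le1 .$$

*Proof.* Identity (1.3) holds because $\psi(\pm tw)=\pm t\,g^Tw+\frac12t^2w^TBw$. Both $tw$ and $-tw$ have norm at most $\Delta$, so $\psi(s)\le\beta_1\psi(\pm tw)$. Average these two inequalities with the nonnegative weights $(1\pm t)/2$. ∎

## 3. The limit point theorem.

Let $x_0$ be given, and assume from now on that $f:R^n\to R$ is twice continuously differentiable on an open set containing

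$$\Omega=\{x:f(x)\le f(x_0)\}.$$

We write $\psi_k$ for the model (1.1) at $x_k$.

**ALGORITHM (3.1).** *Fix $0<\mu<\eta<1$, $0<\gamma_1<\gamma_2<1<\gamma_3$, and $\Delta_0>0$. For $k=0,1,\dots$:*

1. Stop if $x_k$ is a second order point.
2. Choose $s_k$ satisfying (1.2) for $\psi_k$ and $\Delta_k$.
3. Set $\rho_k=(f(x_k+s_k)-f(x_k))/\psi_k(s_k)$.
4. If $\rho_k>\mu$, *accept* the step: $x_{k+1}=x_k+s_k$. Otherwise *reject* it: $x_{k+1}=x_k$.
5. Choose $\Delta_{k+1}$ in $[\gamma_1\Delta_k,\gamma_2\Delta_k]$ if $\rho_k\le\mu$, in $[\gamma_2\Delta_k,\Delta_k]$ if $\mu<\rho_k\le\eta$, and in $[\Delta_k,\gamma_3\Delta_k]$ if $\rho_k>\eta$.

This is the method of Moré and Sorensen, except that a rejected step receives its own index. When infinitely many steps are accepted, the two numberings give the same limit points.

If the algorithm does not stop at $x_k$, then $\psi_k$ takes negative values on every ball centered at the origin, so $\psi_k(s_k)<0$. Hence $\rho_k$ is defined, $\{f(x_k)\}$ is nonincreasing, and the iterates lie in $\Omega$.

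**LEMMA (3.2).** *Let $K$ be an infinite set of indices along which $x_k\to x^*\in\Omega$. Then $x^*$ is a second order point if either of the following holds along $K$:*

(i) *$\rho_k>\mu$ and $\Delta_k$ is bounded away from zero;*

(ii) *$\rho_k\le\eta$ and $\Delta_k\to0$.*

*Proof.* Put $t_k=\min\{1,\Delta_k\}$. It suffices to show that, along $K$,

$$\psi_k(s_k)/t_k^2\to0. \tag{3.3}$$

Indeed, passing to the limit in Lemma (2.1) for each fixed $w$ then shows that the model at $x^*$ is nonnegative on the unit ball.

The monotone sequence $\{f(x_k)\}$ converges to $f(x^*)$. In case (i), therefore,

$$\mu|\psi_k(s_k)|\le f(x_k)-f(x_{k+1})\to0,$$

and (3.3) follows because $t_k$ is bounded away from zero.

In case (ii) we have $\|s_k\|\le\beta_2\Delta_k\to0$. For large $k\in K$, the inequality $\rho_k\le\eta$ and Taylor's theorem give, with some $\xi_k\in(0,1)$,

$$\begin{aligned}(1-\eta)|\psi_k(s_k)|&\le f(x_k+s_k)-f(x_k)-\psi_k(s_k)\\&=\tfrac12s_k^T\big[\nabla^2f(x_k+\xi_ks_k)-\nabla^2f(x_k)\big]s_k=o(\Delta_k^2),\end{aligned} \tag{3.4}$$

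since both Hessians tend to $\nabla^2f(x^*)$. As $t_k=\Delta_k$ eventually, (3.3) holds again. ∎

**THEOREM (3.5).** *Suppose that $\Omega$ is compact or, more generally, that the iterates of Algorithm* (3.1) *lie in a compact subset of $\Omega$. Then either the algorithm stops at a second order point, or it accepts infinitely many steps and $\{x_k\}$ has a limit point in $\Omega$ that is a second order point.*

*Proof.* Assume that the algorithm does not stop. By compactness and Lemma (3.2), a second order limit point exists provided some infinite set of indices satisfies (i) or (ii).

If $\inf\Delta_k>0$, take the indices of the accepted steps. There are infinitely many, since otherwise $\Delta_{k+1}\le\gamma_2\Delta_k$ for all large $k$. They satisfy (i).

If $\inf\Delta_k=0$, take the infinitely many $k$ with $\Delta_{k+1}<\min\{\Delta_0,\dots,\Delta_k\}$. For these indices $\rho_k\le\eta$, because the radius decreases, and $\Delta_k\le\Delta_{k+1}/\gamma_1\to0$. They satisfy (ii).

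Finally, if only finitely many steps were accepted, the limit point just found would be an iterate, and the algorithm would have stopped there. ∎

This proves Theorem (4.7) of Moré and Sorensen, including the fact that their loop over rejected steps is finite.

Their smoothness hypothesis could also be read as asking only that $f$ be twice differentiable at each point of $\Omega$, with $\nabla^2f$ continuous relative to $\Omega$. The proof covers this reading too, because the open set was used only for the bound $o(\Delta_k^2)$ in (3.4). If some step is accepted, then $f(x^*)<f(x_0)$, so $x^*$ is interior to $\Omega$ and (3.4) stands as written. If no step is accepted, then $x_k=x_0$ for all $k$, and the bound is Taylor's theorem at $x_0$ with Peano's remainder.

## 4. Further results on limit points.

In this section we assume that Algorithm (3.1) does not stop, but not that $\Omega$ is compact. The results concern limit points in $\Omega$; if $\Omega$ is closed, these are all the limit points. We first show that a suitable subsequence can be read off from the ratios $\rho_k$.

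**THEOREM (4.1).** *Let $P=\{k:\rho_k\le\eta\}$. If $P$ is finite, then every limit point of $\{x_k\}$ in $\Omega$ is a second order point. If $P$ is infinite, the same is true of the subsequence $\{x_k:k\in P\}$.*

*Proof.* If $P$ is finite, then eventually all steps are accepted and the radii do not decrease, so case (i) of Lemma (3.2) applies.

Now let $x_k\to x^*\in\Omega$ along an infinite subset $K$ of $P$. Infinitely many steps are accepted, since otherwise the iterates form a finite set, contrary to Theorem (3.5). For $k\in K$, let $l\ge k$ be the first index of an accepted step, and let $j$ be the last index of $P$ in $[k,l]$. Then $x_j=x_l=x_k$ and $j\in\{l-1,l\}$, so $\Delta_j\le\Delta_l/\gamma_1$. If $\Delta_l\to0$, the indices $j$ satisfy (ii). Otherwise an infinite subset of the indices $l$ satisfies (i). ∎

The next lemma is a form of Lemma (4.10) of Moré and Sorensen. We include its proof.

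**LEMMA (4.2).** *Let $x^*$ be an isolated limit point of a sequence $\{x_k\}$ in $R^n$. If $x_{k+1}-x_k\to0$ along every subsequence converging to $x^*$, then $\{x_k\}$ converges to $x^*$.*

*Proof.* Take a closed ball centered at $x^*$ that contains no other limit point, and let $K$ be the set of indices of the terms in this ball. Along $K$ we have $x_k\to x^*$, and hence $x_{k+1}\to x^*$. Thus $k+1\in K$ for all large $k\in K$, and so $K$ contains all large integers. ∎

Parts (a) and (c) below give Theorems (4.11) and (4.13) of Moré and Sorensen. Part (b) is the limit point form of a result of Thomas [1975], which they quote. Its proof uses the standard comparison between the distance traveled and the decrease in $f$.

**THEOREM (4.3).** *Let $x^*\in\Omega$ be a limit point of the iterates of Algorithm* (3.1).

(a) *If $x^*$ is an isolated limit point, then it is a second order point.*

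(b) *In all cases $\nabla f(x^*)=0$.*

(c) *If $\nabla^2f(x^*)$ is nonsingular, then it is positive definite and $x_k\to x^*$.*

*Proof.* (a) Suppose that $x^*$ is not a second order point. By case (i) of Lemma (3.2), $\Delta_k\to0$ along any sequence of accepted steps with $x_k\to x^*$. Rejected steps leave the iterate unchanged, so Lemma (4.2) gives $x_k\to x^*$. This contradicts Theorem (3.5).

(b) Suppose that $\nabla f(x^*)\ne0$, and let $u$ be the unit vector in the direction of $-\nabla f(x^*)$. By continuity there are $c>0$ and $\epsilon>0$ such that $\psi_k(tu)\le-ct$ whenever $\|x_k-x^*\|\le\epsilon$ and $0\le t\le\epsilon$. An accepted step from such an $x_k$ satisfies

$$f(x_k)-f(x_{k+1})\ge\mu\beta_1c\min\{\Delta_k,\epsilon\}.$$

The left side tends to zero, so for large $k$ the minimum is $\Delta_k$. With $\kappa=\mu\beta_1c/\beta_2$, it follows that

$$f(x_k)-f(x_{k+1})\ge\kappa\|x_{k+1}-x_k\|$$

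for all large $k$ with $\|x_k-x^*\|\le\epsilon$, whether or not the step is accepted. Define

$$v_k=\|x_k-x^*\|+\frac{f(x_k)-f(x^*)}{\kappa}\ \ge\ \|x_k-x^*\|.$$

Then $v_{k+1}\le v_k$ whenever $k$ is large and $v_k\le\epsilon$. Since a subsequence of $\{v_k\}$ tends to zero, the whole sequence does. Hence $x_k\to x^*$, which contradicts (a).

(c) Limit points near $x^*$ belong to $\Omega$ by continuity of $f$, and so they are zeros of $\nabla f$ by (b). A zero of $\nabla f$ with nonsingular Hessian is an isolated zero, so $x^*$ is an isolated limit point. By (a), $\nabla^2f(x^*)$ is positive semidefinite, and thus positive definite.

For $x_k$ near $x^*$, let $\sigma>0$ be a common lower bound on the eigenvalues of $\nabla^2f(x_k)$. Then $\psi_k(s_k)<0$ implies $\|s_k\|\le2\|\nabla f(x_k)\|/\sigma$. The right side tends to zero along every subsequence converging to $x^*$, and Lemma (4.2) completes the proof. ∎

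## 5. Concluding remarks.

The proof of Theorem (3.5) rests on two ways in which a predicted reduction can be small. For an accepted step it is bounded by a multiple of the decrease in $f$, and for a step that shrinks the radius it is bounded by a multiple of the Taylor remainder. Lemma (2.1) turns either bound into the same statement about the model on the unit ball. For this reason the gradient and the curvature never have to be examined separately.

The argument does not use the bound $\gamma_3$ on the growth of the radius, and it never refers to a solution of the subproblem. It therefore applies without change when the trust region is defined by any fixed norm on $R^n$, although the multiplier characterization used in the original proof is then generally unavailable.

## REFERENCES

C. Cartis, N. I. M. Gould, and Ph. L. Toint [2020], *Strong evaluation complexity of an inexact trust-region algorithm for arbitrary-order unconstrained nonconvex optimization*, arXiv:2011.00854.

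A. R. Conn, N. I. M. Gould, and Ph. L. Toint [2000], *Trust-Region Methods*, SIAM, Philadelphia.

F. E. Curtis, Z. Lubberts, and D. P. Robinson [2018], *Concise complexity analyses for trust-region methods*, arXiv:1802.07843.

R. Fletcher [1987], *Practical Methods of Optimization*, second edition, John Wiley, Chichester. (First edition of Volume 1, 1980.)

S. Gratton and Ph. L. Toint [2022], *OFFO minimization algorithms for second-order optimality and their complexity*, arXiv:2203.03351.

J. J. Moré and D. C. Sorensen [1983], *Computing a trust region step*, SIAM J. Sci. Stat. Comput., 4, pp. 553–572.

J. Rieussec and F. Bastin [2026], *Structural conditions on trust-region radius updates. Part II: second-order convergence and asymptotic radius behaviour*, arXiv:2610.26137.

G. A. Shultz, R. B. Schnabel, and R. H. Byrd [1985], *A family of trust-region-based algorithms for unconstrained minimization with strong global convergence properties*, SIAM J. Numer. Anal., 22, pp. 47–67.

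S. W. Thomas [1975], *Sequential estimation techniques for quasi-Newton algorithms*, Ph.D. dissertation, Cornell University, Ithaca, NY.
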